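# A Short Proof of Uniqueness for Recursive Network Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kitti, Pihlava, and Salonen (2018) cluster a weighted network by repeatedly removing the maximal connected subsets of greatest average degree. Their main theorem concerns recursive methods that satisfy connectedness, independence of irrelevant alternatives, and average degree monotonicity on all weighted directed networks. It states that every such method yields their partition or a coarser one. We give a short proof that, under the same assumptions, the two partitions are equal when the order of the clusters is ignored. The proof adds one separate pair of linked nodes to the network. An example shows that the theorem fails if the axioms are imposed only on networks with at most four nodes.

JEL Classification: C71; D85

Keywords: networks; clustering; densest subgraph; axiomatic characterization

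## 1. Introduction

We give a short proof of the main theorem of Kitti, Pihlava, and Salonen (2018), henceforth KPS, on recursive clustering functions. Such a function selects one or more "main clusters" of a network, removes them, and starts again on the remaining nodes. The function $F$ of KPS selects the maximal connected subsets with the greatest average degree, or density.

KPS impose three axioms on all weighted directed networks: connectedness, independence of irrelevant alternatives, and average degree monotonicity. Their Theorem 1 states that the partition generated by a recursive clustering function $f$ satisfying these axioms is equal to or coarser than that of $F$. We show that the two are always equal as unordered partitions.

The idea is the following. If a main cluster of $f$ falls short of the greatest density, add a separate pair of nodes whose density lies strictly between the two values. The pair is too sparse to be selected in the enlarged network, but any set that is selected must be at least as dense as the pair. That set remains a main cluster when the pair is deleted, and it is denser than the cluster we started with. This is impossible.

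The only earlier proof known to us is that of KPS. They compare a main cluster of $f$ with the successive clusters of $F$, first finding one that it contains, and then arguing that it contains every one that it meets. The added pair makes both steps unnecessary. It also repairs a gap. The argument of KPS applies the axioms only to subnetworks of the given network, and Proposition 3 below shows that their second step does not follow from these instances of the axioms.

Thomson (1983) and Thomson and Lensberg (1989) use the general device of adding auxiliary agents and then removing them in axiomatic bargaining theory. Our pair of nodes is an instance of this device. The one fact about densities that we need, that overlapping densest sets have a densest union, is a standard consequence of supermodularity. See Dutta and Ray (1989) for convex games, and Chekuri, Quanrud, and Torres (2022) for supermodularity in densest subgraph problems. We include its one-line proof, and no result from the literature is assumed. For other axiom systems for clustering, see Kleinberg (2002) and van Laarhoven and Marchiori (2014).

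Section 2 sets out the model and the axioms, and Section 3 contains the results. Two short verifications concerning $F$ are in the Appendix.

## 2. Preliminaries

A *network* $G=(V,A)$ consists of a finite nonempty node set $V$ and a nonnegative matrix $A=(a_{ij})_{i,j\in V}$ with zero diagonal. The matrix need not be symmetric. The set of all networks is $\mathcal G$. For nonempty $U\subseteq V$, the subnetwork $G[U]$ is obtained by restricting $A$ to $U$. Nodes $i$ and $j$ are *linked* if $a_{ij}+a_{ji}>0$. A nonempty subset is *connected* if any two of its nodes are joined by a path of links inside it.

Write $w(S)=\sum_{i,j\in S}a_{ij}$. The *density* of a nonempty set $S$ is $v(S)=w(S)/|S|$. Both the density and the connectedness of $S$ depend only on $G[S]$. Since the weights are nonnegative,

$$w(S\cup T)\ \ge\ w(S)+w(T)-w(S\cap T). \tag{1}$$

A *recursive clustering function* $f$ selects in each network $G$ a nonempty collection $\mathcal M$ of pairwise disjoint nonempty subsets, the *main clusters* of $G$. It removes their union $W$ and continues on what is left. We write $f(G)$ for the resulting partition of $V$, with the order of selection ignored. Thus

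$$f(G)=\mathcal M\cup f(G[V\setminus W]), \tag{2}$$

where the last term is empty if $W=V$.

### 2.1. Axioms

The axioms are those of KPS. When there are several main clusters, the axioms apply to each of them, as in the proofs of KPS.

**Axiom 1** (Connectedness). Every cluster in $f(G)$ is connected.

**Axiom 2** (Independence of Irrelevant Alternatives). A main cluster $C$ remains a main cluster if some nodes outside $C$ are deleted, or some weights $a_{ij}$ with $i\notin C$ or $j\notin C$ are lowered, or both.

**Axiom 3** (Average Degree Monotonicity). A main cluster $C\ne V$ of $G=(V,A)$ satisfies $v(C)\ge v(V)$. If $V$ is connected, it satisfies $v(C)>v(V)$.

### 2.2. Clustering function F

Let $\rho(G)$ be the greatest density of a nonempty subset of $V$, and call the subsets attaining it *densest*. The density of a set is a weighted average of the densities of its connected components, so some densest subset is connected. A *peak* of $G$ is a set that is maximal under inclusion among the connected densest subsets.

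The function $F$ selects all the peaks as its main clusters. This restates the rule of KPS, who maximize $v$ over connected subsets, merge maximizers whenever their union is again a connected maximizer, and select all the resulting sets.

## 3. Results

We first record two properties of $F$ that appear in KPS. The second one only shows that the axioms can be met, and is not used afterwards.

**Proposition 1.** *Distinct peaks of a network are disjoint. Hence $F$ is a recursive clustering function.*

*Proof.* Given in the Appendix. □

**Proposition 2.** *Axioms 1, 2, and 3 hold for $F$ on $\mathcal G$.*

*Proof.* Given in the Appendix. □

The next lemma is the only place where the axioms enter the proof of the theorem.

**Lemma 1.** *Let $f$ be a recursive clustering function satisfying axioms 1, 2, and 3 on $\mathcal G$. Then every main cluster selected by $f$ is a peak.*

*Proof.* Let $D$ be a main cluster of any network, and let $U\supsetneq D$ be a set of its nodes. By axiom 2, $D$ is a main cluster of the subnetwork on $U$, so axiom 3 gives

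$$v(D)\ge v(U),\quad\text{strictly if $U$ is connected.} \tag{3}$$

If $S$ is nonempty and disjoint from $D$, then (3) and (1) give $(|D|+|S|)\,v(D)\ge w(D\cup S)\ge w(D)+w(S)$. Hence

$$v(D)\ge v(S)\quad\text{for every nonempty $S$ disjoint from $D$.} \tag{4}$$

Now let $C$ be a main cluster of $G=(V,A)$, and suppose that $C$ is not densest. Choose $t$ with $v(C)<t<\rho(G)$. Form a network $H$ by adding two new nodes $x,y$ to $G$, with $a_{xy}=a_{yx}=t$ and no links to $V$. Then $v(\{x,y\})=t$. Let $D$ be a main cluster of $H$. By axiom 1, either $D\subseteq\{x,y\}$ or $D\subseteq V$.

If $D\subseteq\{x,y\}$, then $v(D)\le t<\rho(G)$. This contradicts (4) with $S$ a densest subset of $G$.

If $D\subseteq V$, then (4) with $S=\{x,y\}$ gives $v(D)\ge t>v(C)$. By axiom 2, $D$ is a main cluster of $H[V]=G$. It differs from $C$, so it is disjoint from $C$. This contradicts (4) for the main cluster $C$ of $G$.

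So $C$ is densest. It is connected by axiom 1, and by (3) no connected proper superset of $C$ is densest. □

It remains to check that removing tied peaks in several rounds has the same effect as removing them all at once.

**Theorem 1.** *Let $f$ be a recursive clustering function satisfying axioms 1, 2, and 3 on $\mathcal G$. Then $f(G)=F(G)$ as unordered partitions, for every $G\in\mathcal G$. In particular, $f(G)$ is equal to or coarser than $F(G)$.*

*Proof.* We use induction on $|V|$. By Lemma 1, the main clusters selected by $f$ in $G$ form a collection $\mathcal M$ of peaks. Let $W$ be their union, and let $\mathcal N$ be the collection of the other peaks. By Proposition 1, the members of $\mathcal N$ lie in $V\setminus W$. If $W=V$, then $f(G)=\mathcal M=F(G)$, which covers the case $|V|=1$. Otherwise put $G'=G[V\setminus W]$. By (2) and the induction hypothesis,

$$f(G)=\mathcal M\cup F(G').$$

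If $\mathcal N$ is empty, the right side is $F(G)$ by definition. If not, then $\rho(G')=\rho(G)$. Every connected densest subset of $G'$ therefore lies in a peak of $G$, necessarily one in $\mathcal N$. So the peaks of $G'$ are exactly the members of $\mathcal N$. On $G'$, the function $F$ thus selects $\mathcal N$ and continues with the nodes outside all peaks of $G$, just as it continues on $G$ after selecting $\mathcal M\cup\mathcal N$. Hence $\mathcal M\cup F(G')=F(G)$. □

*Remark 1.* The proof uses axiom 2 only to delete nodes, never to lower weights. Since the added pair is symmetric, the proof also applies unchanged when $\mathcal G$ is replaced by the set of all undirected weighted networks. ◁

The last result explains why the proof enlarges the network: the axioms for $G$ and its subnetworks do not imply even the weaker conclusion stated by KPS.

**Proposition 3.** *On the networks with at most four nodes, there is a recursive clustering function $f$ satisfying axioms 1, 2, and 3 such that, for some $G$, the partition $f(G)$ is neither equal to nor coarser than $F(G)$.*

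*Proof.* For $0<s\le1$, let $G_s$ be the network on $\{1,2,3,4\}$ whose only positive weights are $a_{12}=3$, $a_{23}=1$, and $a_{34}=s$. Let $f$ select $\{1,2,3\}$ in each $G_s$. In every other network, let $f$ select those connected components that have the greatest density among the components.

Axiom 1 is clear. Axiom 3 holds at $G_s$ because $4/3>(4+s)/4$. At any other network, either $V$ is connected and is itself selected, or $V$ is disconnected and $v(V)$ is a weighted average of the densities of the components.

For axiom 2, a permitted change of $G_s$ gives some $G_{s'}$, isolates node 4, or deletes node 4. In each case $\{1,2,3\}$ is still selected. Now let $C$ be a main cluster of any other network. If $C=V$, no change is permitted. If $C\neq V$, then $C$ remains a component with at most three nodes, so the changed network is not of the form $G_s$. If $|C|=1$, all weights are zero. If $|C|\ge2$, at most two nodes lie outside $C$, and the change cannot raise the greatest density of a component among them. Either way $C$ is still selected.

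Finally, the only densest subset of $G_1$ is $\{1,2\}$, with density $3/2$. Therefore

$$F(G_1)=\{\{1,2\},\{3,4\}\},\qquad f(G_1)=\{\{1,2,3\},\{4\}\}.$$

The main cluster of $f$ meets the cluster $\{3,4\}$ of $F$ without containing it. □

## Appendix

*Proof of Proposition 1.* Let $S$ and $T$ be peaks with a common node, and put $\rho=\rho(G)$. Then $S\cup T$ is connected. Since $w(S\cap T)\le\rho|S\cap T|$, inequality (1) gives

$$w(S\cup T)\ \ge\ \rho|S|+\rho|T|-\rho|S\cap T|\ =\ \rho|S\cup T|.$$

So $S\cup T$ is densest, and maximality gives $S=S\cup T=T$. □

*Proof of Proposition 2.* Peaks are connected, which gives axiom 1. Let $C$ be a peak of $G$. Then $v(C)\ge v(V)$, and if $V$ is connected, equality forces $C=V$ by maximality. This gives axiom 3.

A change permitted by axiom 2 leaves $G[C]$ intact, raises the density of no subset, and creates no link. So $C$ stays connected and densest. Any connected densest superset of $C$ in the new network was already connected and densest in $G$, and hence equals $C$. Thus $C$ is still a peak. □

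## References

Chekuri, C., Quanrud, K., and Torres, M.R. (2022) Densest subgraph: Supermodularity, iterative peeling, and flow. In *Proceedings of the 33rd Annual ACM-SIAM Symposium on Discrete Algorithms* (SODA).

Dutta, B., and Ray, D. (1989) A concept of egalitarianism under participation constraints. *Econometrica* **57**: 615–635.

Kitti, M., Pihlava, M., and Salonen, H. (2018) Recursive clustering methods for network analysis. Aboa Centre for Economics, Discussion Paper No. 118, Turku.

Kleinberg, J. (2002) An impossibility theorem for clustering. In *Advances in Neural Information Processing Systems* (NIPS), pp. 446–453, MIT Press.

Thomson, W. (1983) The fair division of a fixed supply among a growing population. *Mathematics of Operations Research* **8**: 319–326.

Thomson, W., and Lensberg, T. (1989) *Axiomatic Theory of Bargaining with a Variable Number of Agents*. Cambridge University Press.

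van Laarhoven, T., and Marchiori, E. (2014) Axioms for graph clustering quality functions. *Journal of Machine Learning Research* **15**: 193–215.
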